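# LAWS OF LARGE NUMBERS FOR PRODUCT-LIMIT INTEGRALS WHEN BOTH LIFETIMES AND CENSORING TIMES ARE DEPENDENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study integrals with respect to the product-limit estimator when the lifetimes are mixing and the censoring times form an arbitrary stationary ergodic sequence independent of them. Integrability, which suffices for independent data and for uncensored ergodic data, no longer gives consistency. We obtain a tail condition for the weak law that is exact for the mean. For absolute regularity coefficients $O(k^{-a})$ with $a>1$, the strong law holds on the Lorentz space $L^{1+1/a,1}$ and can fail on $L^{1+1/a}$. For every $a<1$ it can fail even for bounded functions.

## 1. Introduction and Preliminaries

When units are followed one after another, serial dependence may affect the times at which observation stops as well as the lifetimes. Let $X_1,X_2,\ldots$ be nonnegative lifetimes with continuous distribution function $F$, and put $S=1-F$ and $\Lambda=-\log S$. Let $Y_1,Y_2,\ldots$ be nonnegative censoring times with distribution function $G$. The data are
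$$Z_i=X_i\wedge Y_i,\qquad \delta_i=I(X_i\le Y_i).$$
Write
$$N_n(t)=\sum_{i\le n}\delta_iI(Z_i\le t),\qquad R_n(t)=\sum_{i\le n}I(Z_i\ge t),\qquad \widehat\Lambda_n(t)=\int_0^t\frac{dN_n}{R_n}.$$
The product-limit (PL), or Kaplan–Meier, estimator is given for all $t\ge0$, with $0/0=0$, by
$$\widehat S_n(t)=1-\widehat F_n(t)=\prod_{s\le t}\bigl(1-\Delta\widehat\Lambda_n(s)\bigr).$$
Let $\tau=\sup\{t:S(t)(1-G(t))>0\}$. Throughout, $\varphi$ is a Borel function vanishing on $[\tau,\infty)$. Its PL-integral is
$$\int\varphi\,d\widehat F_n=\sum_{i\le n}\delta_i\,w_n(X_i)\varphi(X_i),\qquad w_n(t)=\frac{\widehat S_n(t-)}{R_n(t)}.\tag{1.1}$$
When $\tau=\infty$, the choice $\varphi(x)=x$ gives the PL-estimator $\widehat\mu_n$ of the mean lifetime $\mu$.

For independent and identically distributed data, Wang (1987) proved uniform consistency in probability up to the largest observation. Stute and Wang (1993) proved that (1.1) converges almost surely to $\int\varphi\,dF$ for every integrable $\varphi$. For uncensored stationary ergodic data, the same conclusion is the ergodic theorem.

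For dependent censored data, consistency and asymptotic normality of $\widehat F_n$ were studied by Ying and Wei (1994) and Cai (1998). Anevski (2016) gave functional limit theorems on compact intervals, and El Ghouch, Van Keilegom and McKeague (2011) constructed confidence intervals for PL-integrals under strong mixing. Fakoor and Nakhaee Rad (2008) considered strong approximation when both sequences are strongly mixing at the rate $\exp(-\log^{1+\zeta}k)$. Their bounds are stated on the whole half-line, but the proofs divide by powers of $P(Z_1>t)$ and do not control a neighbourhood of $\tau$. We know of no law of large numbers in this model for unbounded functions whose support reaches $\tau$.

The aim of this paper is to decide whether the Stute–Wang theorem survives when both sequences are dependent, as in the model of Fakoor and Nakhaee Rad. It does not, and we find the conditions that replace integrability. They involve the mixing rate of the lifetimes only.

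**Definition 1.** *For a stationary sequence $\{X_i,\ i\in\mathbb Z\}$, let $\mathcal F_j=\sigma(X_i,\ i\le j)$ and*
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_0,\ B\in\sigma(X_i,\ i\ge k)\}.$$
*Let $\beta(k)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. These are the strong mixing and absolute regularity coefficients, and $\alpha(k)\le\beta(k)\le1$.*

Unless stated otherwise, $\alpha$ and $\beta$ refer to the lifetimes.

**Assumptions.**

(1) $\{X_i\}$ is stationary and $F$ is continuous. The sequence $\{Y_i\}$ is stationary, ergodic and independent of $\{X_i\}$.

(2) $\alpha(k)\le\psi(k)$ for $k\ge1$, where $k^\theta\psi(k)$ is nonincreasing for some $\theta\in(0,1/2]$.

(3) $\beta(k)\le Mk^{-a}$ for $k\ge1$, with $a>1$.

Whenever an exponent $a$ is given, we put $p=1+1/a$. With $\psi$ we associate the concave, strictly increasing function
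$$\gamma(u)=\inf_{d\in\mathbb N}\{du+\psi(d)\},\qquad u\ge0,$$
which satisfies $\gamma(0+)=\gamma(0)=0$.

Section 2 states the results, and Section 3 proves them.

## 2. Main Results

We begin with the weak law.

**Theorem 1.** *Suppose that Assumptions (1) and (2) hold, that $\int|\varphi|\,dF<\infty$, and that*
$$x\,\gamma\bigl(P(|\varphi(X_1)|>x)\bigr)\to0\qquad(x\to\infty).\tag{2.1}$$
*Then $\int\varphi\,d\widehat F_n\to\int\varphi\,dF$ in probability.*

**Remark 1.** The order of $\gamma(u)$ as $u\to0$ is as follows.

| $\psi(k)$ | $\gamma(u)$ |
|---|---|
| zero for large $k$ | $u$ |
| $e^{-ck}$ | $u\log(1/u)$ |
| $\exp(-\log^{1+\zeta}k)$ | $u\exp\{(1+o(1))\log^{1/(1+\zeta)}(1/u)\}$ |
| $k^{-a}$, $a>0$ | $u^{1/p}$ |

In the first case (2.1) follows from integrability. In the last it reads $x^pP(|\varphi(X_1)|>x)\to0$.

The strong law uses the Lorentz norm
$$\|\varphi\|_{p,1}=\int_0^\infty P(|\varphi(X_1)|>x)^{1/p}\,dx.$$

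**Theorem 2.** *Suppose that Assumptions (1) and (3) hold and that $\|\varphi\|_{p,1}<\infty$. Then $\int\varphi\,d\widehat F_n\to\int\varphi\,dF$ a.s. Moreover,*
$$P\Bigl(\sup_n\int|\varphi|\,d\widehat F_n>x\Bigr)\le C\Bigl(\frac{\|\varphi\|_{p,1}}{x}\Bigr)^{1-1/a^2},\qquad x>0,\tag{2.2}$$
*where $C$ depends only on $a$ and $M$. Inequality (2.2) also holds for every deterministic sequence of censoring times.*

**Corollary 1.** *We have $\sup_{t\le\tau}|\widehat F_n(t)-F(t)|\to0$ in probability under (1) and (2), and almost surely under (1) and (3).*

The next two theorems show that these conditions are sharp, however fast the censoring times mix. Fix any strictly positive sequence $\psi_0$. Call a model *$\psi$-admissible* if (1) holds, $G$ is continuous, and the absolute regularity coefficients of $\{X_i\}$ and $\{Y_i\}$ are bounded by $\psi$ and $\psi_0$ respectively.

**Theorem 3.** (a) *Let $\psi$ be as in (2) and strictly positive. Let $F$ be any continuous lifetime distribution with $\mu<\infty$ and $\limsup_{x\to\infty}x\gamma(S(x))>0$. Then there is a $\psi$-admissible model with marginal $F$ and $\tau=\infty$ in which*
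$$\limsup_nP(\widehat\mu_n>\mu+1)>0.$$

(b) *Let $\psi(k)=k^{-a}$ with $a>0$. There is a $\psi$-admissible model with $\tau=\infty$ and*
$$\int_0^\infty\bigl(xS(x)^{1/p}\bigr)^r\,\frac{dx}x<\infty\quad\text{for every }r>1,\tag{2.3}$$
*in which $\widehat\mu_n\to\mu$ in probability but $\limsup_n\widehat\mu_n=\infty$ a.s.*

**Remark 2.** By part (a), for each $F$ with finite mean, (2.1) is necessary and sufficient for $\widehat\mu_n$ to be consistent in all $\psi$-admissible models with $\tau=\infty$. For strictly positive $\psi$ we have $\gamma(u)/u\to\infty$, so some such $F$ violates (2.1). At the rate used by Fakoor and Nakhaee Rad, $S(x)\sim1/(x\log^2x)$ is an example. Part (b) shows that $L^{p,1}$ cannot be replaced in Theorem 2 by any $L^{p,r}$ with $r>1$. In particular, a finite $p$-th moment gives the weak law but not the strong law.

**Theorem 4.** *Let $\psi(k)=k^{-a}$ with $0<a<1$. There is a $\psi$-admissible model with $F$ uniform on $(0,1)$ and $\tau\le1/2$ in which, almost surely, $\widehat F_n(\tau)=1$ for infinitely many $n$.*

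**Remark 3.** Strong uniform consistency up to $\tau$ thus has a threshold at $a=1$, while consistency in probability holds for all $a>0$. We do not settle the case $a=1$, nor whether $\beta$ may be replaced by $\alpha$ in Theorem 2.

## 3. Proofs

We write $F(A)=P(X_1\in A)$, and similarly for other measures. The letters $c,C$ denote positive constants that depend only on the parameters $\theta$, $a$, $M$. By the product formula, $w_n$ is nondecreasing on $\{R_n>0\}$.

Theorem 1 requires three lemmas.

**Lemma 1.** *Suppose that (1) holds, $\alpha(k)\to0$ and $\varphi$ is integrable. For $T<\tau$,*
$$\int_{[0,T]}\varphi\,d\widehat F_n\to\int_{[0,T]}\varphi\,dF\quad a.s.$$

**Proof.** The product of a mixing system and an ergodic one is ergodic. Hence $R_n(t)/n\to S(t)(1-G(t-))$ and $\widehat\Lambda_n\to\Lambda$ uniformly on $[0,T]$, almost surely. The jumps of $\widehat\Lambda_n$ there tend to zero. It follows that $\widehat S_n\to S$ and $nw_n(t)\to1/(1-G(t-))$ uniformly on $[0,T]$. Now apply the ergodic theorem to $\delta_i\varphi(X_i)I(X_i\le T)/(1-G(X_i-))$ and to its absolute value. $\square$

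To treat $(T,\tau)$ we condition on $Y_i=y_i$, $i\ge1$. Until the end of the proof of Theorem 2, all estimates are for a fixed sequence $(y_i)$ and are uniform in it. Put
$$L_n(t)=\#\{i\le n:y_i\ge t\},$$
so that $ER_n=L_nS$ and $E\,dN_n=L_n\,dF$.

**Lemma 2.** *Let $f_i$ be Borel functions with values in $[0,1]$, finitely many of them nonzero, and let $\Sigma=\sum f_i(X_i)$. If at most $\ell$ of them are nonzero, then for $d\in\mathbb N$*
$$E|\Sigma-E\Sigma|\le(2d\,E\Sigma)^{1/2}+2\ell\alpha(d).$$
*If we assume only that $\sum f_i\le\ell$ pointwise, the same bound holds with $\beta(d)$ in place of $\alpha(d)$.*

**Proof.** The variables $f_i(X_i)-E[f_i(X_i)\mid\mathcal F_{i-d}]$ are orthogonal at distances at least $d$, and their second moments are at most $Ef_i(X_i)$. This gives the first term. By stationarity, the $L^1$ norm of the remaining sum is at most $\sum_iE|\int f_i\,d(Q-F)|$, where $Q$ is the conditional law of $X_0$ given $\mathcal F_{-d}$. Each summand is at most $2\alpha(d)$. In the second case the sum is at most $\ell E\int d|Q-F|\le2\ell\beta(d)$. $\square$

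We shall use the Glivenko–Cantelli discretization in the following form. Let $V$ be a monotone process whose mean takes values in $[0,2]$, and let $0<\eta\le1$. Then $\sup|V-EV|$ is at most $\eta$ plus the largest deviation at $C/\eta$ deterministic points, where one-sided limits count as points.

**Lemma 3.** *Assume (2). Let $L_n(t)S(t)>0$ and $\rho=\gamma(1/L_n(t))/S(t)$. With probability at least $1-C\rho^{1/2}$, both $\widehat S_n/S$ and $w_nL_n$ lie in $[1/2,2]$ throughout $[0,t]$.*

**Proof.** We may suppose $\rho\le1$. Put $h=L_nS$ and $h_j=2^jh(t)$, and partition $[0,t]$ into the intervals
$$I_j=\{u\le t:h_j\le h(u)<2h_j\},\qquad j\ge0.$$
On $I_j$ we have $L_n\le2h_j/S(t)$, and $\Lambda(I_j)\le\log2$. For $u\in I_j$ consider the monotone processes
$$R_n(u)/h_j\qquad\text{and}\qquad V_j(u)=\int_{I_j\cap[0,u]}dN_n/h.$$
Their means are $h(u)/h_j$ and $\Lambda(I_j\cap[0,u])$. Each has the form $h_j^{-1}\sum f_i(X_i)$ with at most $2h_j/S(t)$ nonzero functions $f_i$, all with values in $[0,1]$.

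Let $d$ attain the infimum defining $\gamma(1/L_n(t))$, so that $d/h(t)\le\rho$ and $\psi(d)/S(t)\le\rho$. By Lemma 2 with $d_j=d\lceil2^{j/2}\rceil$, the $L^1$ deviation of either process at any point is at most
$$2(d_j/h_j)^{1/2}+4\psi(d_j)/S(t)\le C2^{-j\theta/2}\rho^{1/2}.$$
Put $\eta_j=\eta(1+j)^{-2}$, where $\eta$ is a small absolute constant. By discretization and Markov's inequality, both processes stay within $\eta_j$ of their means on every $I_j$, except with probability
$$C\sum_j\eta_j^{-2}2^{-j\theta/2}\rho^{1/2}\le C\rho^{1/2}.$$

Outside this event, $|R_n/h-1|\le\eta_j$ on $I_j$. Since $d\widehat\Lambda_n=(h/R_n)\,dV_j$ there, the measures $\widehat\Lambda_n$ and $\Lambda$ differ by at most $C\eta_j$ on initial segments of $I_j$. As $\Lambda$ is continuous, the jumps of $\widehat\Lambda_n$ in $I_j$ are at most $C\eta_j$, and so is the sum of their squares. Therefore $|\log\widehat S_n+\Lambda|\le C\eta$ on $[0,t]$. Finally,
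$$w_n(u)L_n(u)=\frac{\widehat S_n(u-)}{S(u)}\cdot\frac{h(u)}{R_n(u)},$$
and both assertions follow if $\eta$ is small enough. $\square$

**Proof of Theorem 1.** Let $\phi=|\varphi|I_{(T,\tau)}$ and
$$\kappa=\int\phi\,dF+\sup_{x>0}x\gamma(F(\phi>x)).$$
By integrability and (2.1), $\kappa\to0$ as $T\uparrow\tau$. Fix $\varepsilon\in(0,1)$. Take $T$ with $\kappa<\varepsilon^2$ and $n$ with $\gamma(1/n)\le\varepsilon$.

The set $\{t:L_n(t)>0,\ \gamma(1/L_n(t))\le\varepsilon S(t)\}$ is a compact interval $[0,t^*]$. Outside an event of probability $C\varepsilon^{1/2}$, Lemma 3 gives
$$\int\phi\,d\widehat F_n\le2\int\phi\,\frac{dN_n}{L_n}+2S(t^*)\max\{\phi(X_i):i\le n,\ y_i>t^*\}.\tag{3.1}$$
The integral on the right has mean at most $\kappa$.

Let $\ell$ be the number of indices in the maximum. If $\ell=0$ the last term is absent. Otherwise, letting $t\downarrow t^*$ shows that $\gamma(1/\ell)\ge\varepsilon S(t^*)$. For $x=\varepsilon^2/\gamma(1/\ell)$, concavity gives
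$$\gamma(F(\phi>x))\le\kappa\varepsilon^{-2}\gamma(1/\ell)\le\gamma(\kappa\varepsilon^{-2}/\ell).$$
Thus the maximum exceeds $x$ with probability at most $\ell F(\phi>x)\le\kappa\varepsilon^{-2}$. Since $S(t^*)x\le\varepsilon$, (3.1) yields
$$P\Bigl(\int\phi\,d\widehat F_n>4\varepsilon\Bigr)\le C\varepsilon^{1/2}+2\kappa\varepsilon^{-2}.$$
Integrate over the censoring times and use Lemma 1. The theorem follows on letting $n\to\infty$, then $T\uparrow\tau$, then $\varepsilon\to0$. $\square$

For Theorem 2 we need three further lemmas, all under Assumption (3). The first is an inequality of Fuk–Nagaev type; compare Rio (2017, Chapter 6).

**Lemma 4.** *Let $\mathcal I$ be a set of at most $\ell$ indices, and let $F(B)\le s\le1$. For $0<\eta\le1$,*
$$P\Bigl(\Bigl|\sum_{i\in\mathcal I}\{I(X_i\in B)-F(B)\}\Bigr|>\eta\ell s\Bigr)\le C\eta^{-2a}(\ell s^p)^{-a}.$$

**Proof.** Let $x=\eta\ell s/3$. The bound is trivial if $x<a$, so suppose $x\ge a$ and put $d=\lfloor x/a\rfloor$. Divide $\mathcal I$ into successive groups of $d$ indices, the last possibly shorter.

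By the coupling lemma of Berbee (1979), the odd-numbered groups can be replaced by independent copies, each differing from the original with probability at most $\beta(d)$. The same holds for the even-numbered groups. The total change in the sum exceeds $x$ with probability at most
$$\ell\beta(d)/x\le C\eta^{-a-1}(\ell s^p)^{-a}.$$

The centred group sums are bounded by $d$. Since $|\mathrm{Cov}(I(X_0\in B),I(X_k\in B))|\le\min\{s,\beta(k)\}$, their variances add up to at most $v=C\ell s^{1-1/a}$. By the inequality of Bennett (1962), each of the two sums of independent variables exceeds $x$ in absolute value with probability at most
$$2\min\{1,ev/(dx)\}^{x/d}\le C(v/x^2)^a\le C\eta^{-2a}(\ell s^p)^{-a}.\qquad\square$$

In bounding a supremum over $n$, it suffices to treat $n\le n_0$ with constants free of $n_0$. We may therefore set $y_i=\infty$ for $i>n_0$. Let $\mathcal I_\ell(t)$ consist of the first $\ell$ indices $i$ with $y_i\ge t$, and define
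$$R^\ell(t)=\#\{i\in\mathcal I_\ell(t):X_i\ge t\},\qquad N^\ell(A)=\#\{i:X_i\in A,\ i\in\mathcal I_\ell(X_i)\}.$$
Both increase with $\ell$, and $EN^\ell(A)=\ell F(A)$. On $\{L_n=\ell\}$ we have $R_n=R^\ell$ and $dN_n=dN^\ell$. Let $\mathcal D=\{1,2,4,\ldots\}$.

For independent data and fixed $n$, a bound on $\widehat S_n/S$ follows from a martingale inequality (Gill, 1980). The next lemma is a substitute that is uniform in $n$.

**Lemma 5.** *Let $K=e^{10}$. For real $\ell>0$ and $0<\lambda\le1$,*
$$P\bigl(\exists\,n,t:\ L_n(t)\ge\ell,\ S(t)\ge\lambda,\ \widehat S_n(t)>KS(t)\bigr)\le C(\ell\lambda^p)^{-a}.$$

**Proof.** We may suppose $\ell\ge1$ and, after the time change $\Lambda$, that $S(t)=e^{-t}$. Let $H=\lfloor\log(1/\lambda)\rfloor$. For integers $0\le h\le H$ and $j\ge0$, put $g=g_{h,j}=(1+j+H-h)^3$. Divide $[2^j\ell,2^{j+1}\ell)$ into $g$ equal intervals $[r,r')$, and divide $(h,h+1]$ into $g^2$ equal cells $J=(v,v']$. For all these choices we require
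$$\#\{i\in\mathcal I_{\lceil r\rceil}(v'):X_i\in J\}\ge(1-1/g)\,rF(J),\qquad R^{\lfloor r'\rfloor}(v)\le(1+1/g)\,r'S(v).\tag{3.2}$$
Apply Lemma 4 with $s=e^{-h}$ and $\eta=cg^{-3}$. The probability that some requirement fails is at most
$$C\sum_{h,j}g_{h,j}^{3+6a}(2^j\ell e^{-ph})^{-a}\le C(\ell\lambda^p)^{-a}.$$

Suppose that all of (3.2) hold. If $L_n\in[r,r')$ on the closure of $J$, then, since $r'\le(1+1/g)r$,
$$\widehat\Lambda_n(J)\ge\frac{1-1/g}{(1+1/g)^2}\,(1-e^{-|J|})\ge(1-4/g)|J|.$$
Now let $L_n(t)\ge\ell$ and $S(t)\ge\lambda$. The sets $\{u\in(h,h+1]:u\le t,\ L_n(u)\in[r,r')\}$ are intervals that partition $(0,t]$. Apart from a length of at most $2g^{-2}$, each is covered by cells whose closures it contains. There are $g$ such intervals for each $(h,j)$, of total length at most one. Hence
$$\widehat\Lambda_n(t)\ge t-\sum_{h,j}6/g_{h,j}\ge t-10.$$
The inequality $\widehat S_n\le e^{-\widehat\Lambda_n}$ completes the proof. $\square$

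**Lemma 6.** *If $F(A)=u$, then $E\sup_n\int_AdN_n/L_n\le Cu^{1/p}$.*

**Proof.** For $\ell\in\mathcal D$, let $\Delta_\ell\ge0$ be the supremum of $N^{2\ell}(A\cap J)/\ell-2F(A\cap J)$ over intervals $J$. The sets $\{\ell\le L_n<2\ell\}$ are disjoint intervals, so
$$\sup_n\int_AdN_n/L_n\le2u+\sum_{\ell\in\mathcal D}\Delta_\ell.$$
Clearly $E\Delta_\ell\le2u$. The second part of Lemma 2, with $d=\lceil\ell^{1/2}\rceil$, bounds the $L^1$ deviation of $N^{2\ell}(A\cap[0,t])/\ell$ by $C\ell^{-1/4}$. Discretization with $\eta=\ell^{-1/8}$ then gives $E\Delta_\ell\le C\ell^{-1/8}$. Finally,
$$\sum_{\ell\in\mathcal D}\min(u,\ell^{-1/8})\le Cu\log(e/u)\le Cu^{1/p}.\qquad\square$$

**Proof of Theorem 2.** Let $\phi\ge0$ satisfy $\|\phi\|_{p,1}\le1$. By homogeneity, (2.2) follows once we show that
$$P\Bigl(\sup_n\int\phi\,d\widehat F_n>2K+2\Bigr)\le C\|\phi\|_{p,1}^{1-1/a^2}.\tag{3.3}$$
Put $A_v=\{\phi>v\}$, $u(v)=F(A_v)$ and
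$$T_n=\inf\{t:\widehat S_n(t)>KS(t)\}.$$
Then $\widehat S_n(t-)\le KS(t)$ for $t\le T_n$.

*Step 1: the integral beyond $T_n$.* Suppose that $\int_{(T_n,\infty)}\phi\,d\widehat F_n>2K$ for some $n$. Then one of the first $n$ observations is uncensored and has a value $x>T_n$ with $\phi(x)S(T_n)>2$. Choose $m\ge0$ with $2^{-m}\le S(T_n)<2^{1-m}$, so that $x\in A_{2^m}$. Values of $m$ with $u(2^m)=0$ can be ignored. For the others, put $\ell_m=2^mu(2^m)^{-1/(a+1)}$.

If $L_n(x)\le\ell_m$, then $N^{\lfloor\ell_m\rfloor}(A_{2^m})\ge1$. If not, the event of Lemma 5 occurs with $\ell=\ell_m$ and $\lambda=2^{-m-1}$, at some $t\in[T_n,x)$ close to $T_n$. The total probability is therefore at most
$$\sum_{m\ge0}\bigl\{\ell_mu(2^m)+C(\ell_m2^{-mp})^{-a}\bigr\}\le C\sum_{m\ge0}2^mu(2^m)^{1/p}\le C\|\phi\|_{p,1}.\tag{3.4}$$

*Step 2: deaths with a small risk set.* For $\ell\in\mathcal D$, call the pair $(i,\ell)$ *thin* if
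$$i\in\mathcal I_{2\ell}(X_i)\qquad\text{and}\qquad R^\ell(X_i)<\ell S(X_i)/8.$$
This notion does not involve $n$.

Let $\ell\ge4$. Given $i$ and $x$, we can choose $\ell/4$ indices of $\mathcal I_\ell(x)$ that lie on one side of $i$, at distance at least $\ell/4$ from it. If $X_i=x$ and the pair is thin, fewer than $\ell S(x)/8$ of the corresponding lifetimes reach $x$. By Lemma 4, the unconditional probability of this last event is at most
$$e_\ell(x)=\min\{1,C(\ell S(x)^p)^{-a}\}.$$
For each of $(X_j)_{j\ge\ell/4}$ and $(X_j)_{j\le-\ell/4}$, take the total variation distance between its law and its conditional law given $X_0=x$. Let $b_\ell(x)\le1$ be the larger of the two, so that $\int b_\ell\,dF\le2\beta(\ell/4)$. For $\ell<4$ set $b_\ell=0$, and enlarge $C$ so that $e_\ell=1$.

Each $x$ admits exactly $2\ell$ indices $i\in\mathcal I_{2\ell}(x)$. By stationarity,
$$\sum_iP\bigl((i,\ell)\text{ is thin},\ X_i\in dx\bigr)\le2\ell\{e_\ell(x)+b_\ell(x)\}\,F(dx).\tag{3.5}$$
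Call a thin pair *exceptional* if $b_\ell(X_i)>e_\ell(X_i)$. As $a>1$, the probability that some exceptional pair has $X_i\in A_1$ is at most
$$\sum_{\ell\in\mathcal D,\ \ell\ge4}4\ell\min\{u(1),2\beta(\ell/4)\}\le Cu(1)^{1-1/a}\le C\|\phi\|_{p,1}^{1-1/a^2}.\tag{3.6}$$

Put $\lambda_v=u(v)^{1/p}$. Let $\Theta_v$ be the sum of $S(X_i)$ over the nonexceptional thin pairs with $X_i\in A_v$ and $S(X_i)\ge\lambda_v$. Again because $a>1$, we have $\sum_{\ell\in\mathcal D}\ell e_\ell\le CS^{-p}$. So (3.5) gives
$$E\Theta_v\le C\int_{A_v\cap\{S\ge\lambda_v\}}S^{-1/a}\,dF\le C\lambda_v.\tag{3.7}$$

*Step 3: the integral up to $T_n$.* Consider an uncensored $X_i=x\le T_n$ with $i\le n$, and choose $\ell\in\mathcal D$ with $\ell\le L_n(x)<2\ell$. Then $i\in\mathcal I_{2\ell}(x)$ and $R_n(x)\ge\max\{1,R^\ell(x)\}$. Hence $w_n(x)\le KS(x)$ always, and $w_n(x)\le16K/L_n(x)$ unless $(i,\ell)$ is thin. Also, the observations $x\le T_n$ with $S(x)<\lambda_v$ carry total mass at most $K\lambda_v$.

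Outside the event in (3.6), we therefore have, for all $n$ and all $v\ge1$,
$$\widehat F_n(A_v\cap[0,T_n])\le K\lambda_v+16K\sup_k\int_{A_v}\frac{dN_k}{L_k}+K\Theta_v=:\Xi_v.$$
Consequently,
$$\sup_n\int_{[0,T_n]}\phi\,d\widehat F_n\le1+\int_1^\infty\Xi_v\,dv.$$
By Lemma 6 and (3.7), the last integral has mean at most $C\|\phi\|_{p,1}$. Markov's inequality, (3.4) and (3.6) now give (3.3), and hence (2.2).

Finally, $\|\varphi I_{(T,\tau)}\|_{p,1}\to0$ as $T\uparrow\tau$, by dominated convergence. By (2.2), $\sup_n\int_{(T,\tau)}|\varphi|\,d\widehat F_n\to0$ in probability. This supremum is monotone in $T$, so the convergence is almost sure. Lemma 1 completes the proof. $\square$

**Proof of Corollary 1.** Apply Theorems 1 and 2 to $I_{[0,t)}$ for $t\le\tau$, including $t=\tau$. Then use the monotonicity of $\widehat F_n$ and the continuity of $F$. $\square$

The proofs of Theorems 3 and 4 share the following construction.

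Let lengths $m_k$ and rates $\pi_k>0$ satisfy $\sum_km_k\pi_k\le1/2$. Independently for each $k\ge1$ and $i\in\mathbb Z$, with probability $\pi_k$ place a *block of type $k$* on the sites $i,\ldots,i+m_k-1$. Number its positions $0,\ldots,m_k-1$. At a covered site, select among the covering blocks of highest type the one that starts last. Label the site $(k,r)$, where $k$ is the type of that block and $r$ is the position of the site in it. Uncovered sites have label $0$.

Prescribe a continuous law for each label. The variable at site $i$ is the quantile function of the prescribed law evaluated at $U_i$, where the $U_i$ are uniform on $(0,1)$ and independent of each other and of the blocks.

**Lemma 7.** *The resulting sequence is stationary. The label $(k,r)$ has probability between $\pi_k/2$ and $\pi_k$, and*
$$\beta(h)\le2\sum_{k:\,m_k>h}m_k\pi_k.$$

**Proof.** Stationarity is clear. The label $(k,r)$ requires one specified block. That block suffices if no other covers the site, which has probability at least $1/2$.

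For the last assertion, recompute the variables at sites $i\ge h$ after replacing the blocks that start at sites $i\le0$ by an independent copy. The new variables have the same joint law and are independent of the variables at sites $i\le0$. They differ from the old ones only if a removed or added block reaches $h$. $\square$

We use one such sequence for the lifetimes and an independent one for the censoring times. The blocks of the latter are called *runs*, and $U_i$ always refers to the lifetimes. Given run lengths $\ell_k$, we take rates $1/n_k$, with $n_0=0$ and integers $n_k$ so large that the censoring coefficients are bounded by $\psi_0$ and
$$n_k\ge8(n_{k-1}+\ell_k),\qquad P(\text{a run of type}>k\text{ meets }[1,n_k])\le2^{-k}.\tag{3.8}$$
This is possible by Lemma 7 and the bound $\sum_{i>k}(n_k+\ell_i)/n_i$ for the last probability.

Let $\Gamma_k$ be the event that exactly one run of type $k$ meets $[1,n_k]$ and that it lies in $(n_k/2,n_k]$. Denote this run by $W_k$. The event depends only on runs of type $k$, and
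$$P(\Gamma_k)\ge(n_k/2-\ell_k)\,n_k^{-1}(1-1/n_k)^{n_k+\ell_k}\ge c.$$

**Proof of Theorem 3.** We arrange for a cluster of long-lived subjects to be censored together, so that their mass passes to a single large observation.

Let $q_j\in(0,1]$ be given, and let $S(x_j)=u_j$, where $u_j\downarrow0$ is chosen below. Let $m_j$ be the largest even integer with $m_ju_j\le\psi(m_j)$, and put
$$\pi_j=u_j/4,\qquad\ell_j=2\lceil q_j/u_j\rceil.$$
For fixed $j$, letting $u_j\to0$ gives $m_j\to\infty$, $\ell_j\to\infty$ and $m_ju_j\to0$. Choosing the $u_j$ successively small enough, we can therefore make $m_j\ge2$ increasing and ensure that
$$m_ju_j\le q_j/2,\qquad\sum_{i>j}(\ell_j+m_i)u_i\le2^{-j}u_j,\qquad\gamma(1/\ell_j)\le4^{-j}u_{j-1},\tag{3.9}$$
where $u_0=1$. Then $4m_j\le\ell_j\le4q_j/u_j$. Taking $d=m_j+2$ in the definition of $\gamma$ gives $\gamma(u_j)\le4m_ju_j$.

Build the lifetimes from blocks of lengths $m_j$ and rates $\pi_j$. If $j$ is the first index with $m_j>h$, then Lemma 7 and (3.9) give
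$$\beta(h)\le m_ju_j\le\psi(m_j)\le\psi(h).$$
Divide the half-line into consecutive intervals $O,B_1,A_1,B_2,A_2,\ldots$. Assign $A_j$ to the label $(j,0)$, assign $B_j$ to the labels $(j,r)$ with $r$ odd, and assign $O$ to all other labels. Choose the endpoints so that the $F$-mass of each interval is the total probability of its labels. The law of a label is $F$ conditioned on its interval, so the marginal distribution is $F$. By (3.9), the mass from the left end of $A_j$ onwards is less than $u_j$. Hence $A_j\subset(x_j,\infty)$.

Cut $A_j$ into three consecutive intervals $A_j',A_j'',A_j'''$ of equal mass. Let $t_j$ be the right end of $A_j''$, so that $S(t_j)\ge u_j/24$. Let $D_j$ be an initial segment of $B_j$ with $0<F(D_j)\le2^{-j}/\ell_j$. In a run of type $j$, which has length $\ell_j$, the censoring laws alternate between $F$ conditioned on $A_j''$ and $F$ conditioned on $D_j$. Uncovered sites use $F$ conditioned on $O$. The model is $\psi$-admissible and $\tau=\infty$.

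Let $E_j$ be the event that all of the following hold:

- $\Gamma_j$ occurs and exactly one block of type $j$ meets $W_j$;
- this block lies inside $W_j$ and starts at a site $i$ to which $W_j$ assigns $A_j''$;
- $U_i<1/3$.

The events $E_j$ are independent, because they use different types and disjoint sets of the $U_i$. Since $(\ell_j+m_j)\pi_j$ is bounded,
$$P(E_j)\ge c(\ell_j-m_j)\pi_j(1-\pi_j)^{\ell_j+m_j}\ge cq_j.$$

For $j\ge2$, let $E_j^*$ be the part of $\Gamma_j$ on which at least one of the following happens:

- a run of higher type meets $[1,n_j]$;
- a block of higher type meets $W_j$;
- a lifetime with index in $W_j$ falls in $D_j$;
- the bound $w_{n_j}(t_{j-1})\ge1/(2\ell_j)$ fails.

Each of the first three has probability at most $2^{-j}$. On $\Gamma_j$, if the first does not happen, then $L_{n_j}(t_{j-1})=\ell_j$. Lemma 3 and (3.9) then bound the conditional probability of the fourth, given the censoring sequence and its runs, by $C2^{-j}$. Thus $P(E_j^*)\le C2^{-j}$.

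On $E_j\setminus E_j^*$, consider the sample of size $n_j$ at the left end $s_j$ of $B_j$. The subjects at risk are the first site $i$ of the block and its $m_j/2$ odd positions. The latter are all censored in $D_j$. Subject $i$ has $X_i\in A_j'$ and $Y_i\in A_j''$, so it is uncensored and receives all the remaining mass. As $w_{n_j}$ is nondecreasing, this mass is
$$w_{n_j}(s_j)R_{n_j}(s_j)\ge\frac{m_j}{4\ell_j}\ge\frac{\gamma(u_j)}{64q_j}.$$
Therefore
$$\widehat\mu_{n_j}\ge\frac{x_j\gamma(u_j)}{64q_j}\qquad\text{on }E_j\setminus E_j^*.\tag{3.10}$$

For (a), choose the $x_j$ from a sequence tending to infinity along which $x\gamma(S(x))\ge\kappa>0$. Take $q_j=q$ constant, with $\kappa/(64q)>\mu+1$. Then $P(\widehat\mu_{n_j}>\mu+1)\ge cq-C2^{-j}$.

For (b), take $q_j=1/(j\log(j+2))$. Conditions (3.9) do not involve $F$, so we may choose the $u_j$ first. Make them so small that the numbers $x_j=u_j^{-1/p}/j$ also satisfy $x_{j+1}>2x_j$. Let $F$ spread mass $1-u_1$ uniformly over $[0,x_1]$ and mass $u_j-u_{j+1}$ uniformly over $[x_j,2x_j]$. Then $S(x_j)=u_j$, and
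$$xS(x)^{1/p}\le x/(jx_j)\qquad\text{on }(2x_{j-1},2x_j].$$
This gives (2.3) and the hypotheses of Theorem 1, so $\widehat\mu_n\to\mu$ in probability. Since $\sum q_j=\infty$, the Borel–Cantelli lemmas show that $E_j\setminus E_j^*$ occurs infinitely often, almost surely. For those $j$, (3.10) gives $\widehat\mu_{n_j}\ge c\log j$. $\square$

**Proof of Theorem 4.** We encode lattice points by digits and use the strict convexity of the Euclidean norm, a device borrowed from Behrend (1946).

Fix an integer $\nu$ with $\nu(1-a)>2$. Let $m_j=(3b_j)^\nu$ and $\pi_j=m_j^{-1-a}/4$, where the integers $b_j$ increase so fast that
$$\sum_{i>j}m_i^{-a}\le2^{-j}/m_j.\tag{3.11}$$
By Lemma 7, lifetimes built from these blocks have $\beta(h)\le h^{-a}$. Identify the positions in a block of type $j$ with the points of $V_j=\{0,\ldots,3b_j-1\}^\nu$ through the linear map $v\mapsto\sum_rv_r(3b_j)^{r-1}$.

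Give each label $(j,v)$ an interval $A_{j,v}$ whose length is its probability. Place these intervals consecutively from $0$, in order of increasing $j$ and, for each $j$, in order of decreasing Euclidean norm $|v|$, breaking ties arbitrarily. They fill an interval $(0,\tau)$ with $\tau\le1/2$. Give the label $0$ the interval $(\tau,1)$. With uniform laws on all these intervals, $F$ is uniform.

Call $v$ *central* if $v\in\{b_j,\ldots,2b_j-1\}^\nu$. For such $v$, the map $z\mapsto\langle z,v\rangle$ takes at most $2\nu b_j^2$ values on $\{0,\ldots,b_j-1\}^\nu$. It is therefore constant on a subset $H_{j,v}$ with at least $b_j^{\nu-2}/(2\nu)$ points. For distinct $z,z'\in H_{j,v}$,
$$v+z'-z\in V_j,\qquad|v+z'-z|^2=|v|^2+|z'-z|^2>|v|^2.\tag{3.12}$$

Enumerate the pairs $(j,v)$ with $v$ central as $k=1,2,\ldots$, following the left-to-right order of the intervals $A_{j,v}$. A run of type $k$ has length $\ell_k=m_j$, and its positions are also identified with $V_j$. At positions in $H_{j,v}$, the censoring law is uniform on the upper half of $A_{j,v}$. At its other positions, and at uncovered sites, the law is uniform on the leftmost of all the intervals, which is not central. This model is $\psi$-admissible, and $\tau$ is the right endpoint of $G$.

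Let $E_k$ be the event that all of the following hold:

- $\Gamma_k$ occurs and exactly one block of type $j$ meets $W_k$;
- position $v$ of this block coincides with some position $z\in H_{j,v}$ of $W_k$;
- $U_i<1/2$ at this common site $i$.

The event $E_k$ depends only on the runs of type $k$, and on the blocks starting at, and the $U_i$ attached to, sites in $(n_{k-1},n_k]$. These events are therefore independent. Since $2m_j\pi_j\le1/2$, we have $P(E_k)\ge c\,\#H_{j,v}\,\pi_j$. Summing over the $b_j^\nu$ central points of type $j$ gives at least
$$c\,b_j^{\nu}\,b_j^{\nu-2}\,b_j^{-\nu(1+a)}=c\,b_j^{\nu(1-a)-2}\to\infty.$$
Hence infinitely many $E_k$ occur, almost surely.

For fixed $j$, the probability that a block of higher type meets one of the corresponding runs $W_k$ is at most $b_j^\nu\sum_{i>j}2m_i\pi_i\le2^{-j}$, by (3.11). Together with (3.8), this shows that almost surely, for all large $k$ for which $E_k$ occurs, no block of higher type meets $W_k$ and no run of higher type meets $[1,n_k]$.

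For such $k$, the lifetime $X_i$ lies in the lower half of $A_{j,v}$ and $Y_i$ lies in the upper half. Any other position $z'\in H_{j,v}$ of the run is position $v+z'-z$ of the block, so by (3.12) its lifetime lies to the left of $A_{j,v}$. Every remaining subject among the first $n_k$ has its censoring time to the left of $A_{j,v}$. Thus $Z_i$ is the unique largest observation and is uncensored, which gives $\widehat F_{n_k}(\tau)=1$. $\square$
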